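# A temperature threshold for splitting Monte Carlo on the Dyson log-gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the splitting Monte Carlo method of Li, Xu and Zhao can relax a log-gas of $N$ labelled particles in $O(N)$ moves. For the periodic Dyson gas at inverse temperature $\beta$, this is possible if and only if $\beta<2$. A splitting at the scale of the mean spacing, with a long diffusion step, is optimal up to a constant among all reversible chains that move one uniformly chosen particle. Its relaxation time is of order $N$ for $\beta<2$. At $\beta=2$ every such chain needs at least $cN\sqrt{\log N}$ moves, and for $\beta>2$ the loss is an explicit power of $N$. For $\beta>12$ the optimal order is exactly $N^3$. The threshold is the critical point of the multiplicative chaos seen by the moving particle.

## 1 Introduction

The cost of computing equilibrium averages by Markov chain Monte Carlo is the cost of one move times the number of moves needed to decorrelate. For many-body systems with singular kernels, Li, Xu and Zhao [13] addressed the first factor by splitting the kernel. One particle diffuses under the regular long-range part, and the singular short-range part decides whether the move is accepted. Approximating the diffusion with random batches then gives a cost of $O(1)$ per move. They left open how to choose the splitting so as to improve the spectral gap.

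We study the second factor for the periodic version of their first example, the Dyson log-gas. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the uniform probability measure $\mathrm dx$, and put $d(x,y)=|e^{\mathrm ix}-e^{\mathrm iy}|$. The kernel $U(x)=-\log d(x,0)$ gives the Gibbs distribution
$$
\pi_N(\mathrm dX)=\frac1{Z_N}\prod_{i<j}d(x_i,x_j)^\beta\,\mathrm dX,\qquad Z_N=\frac{\Gamma(1+\beta N/2)}{\Gamma(1+\beta/2)^N},\tag{1.1}
$$
for $X=(x_1,\dots,x_N)\in\mathbb T^N$. This is the circular $\beta$-ensemble [6].

In this model the splitting does more than save work. For $\beta\ge1$, a particle diffusing under the full kernel never passes its neighbours. Once the singularity is transferred to the rejection step, it can pass any number of them in one move. Can some splitting exploit this to relax the gas in a bounded number of moves per particle?

The closest earlier results concern unlabelled configurations. Oveis Gharan and Rezaei [17] proved polynomial bounds for the heat-bath chain of continuous determinantal processes. Anari, Liu, Oveis Gharan and Vinzant [1] obtained the gap $1/N$ for determinantal weights raised to a power at most one. For (1.1) this covers symmetric observables when $\beta\le2$. It does not control the motion of individual particles, and it says nothing about $\beta>2$. Gaps of Langevin dynamics are known for ordered one-dimensional gases [4] and for labelled, weakly coupled Coulomb gases in dimension at least three [3]. On the static side, Lambert and Najnudel [12], building on [5, 10], proved that subcritical powers of the characteristic polynomial of (1.1) converge to Gaussian multiplicative chaos. Their results are our main external input.

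We show that the answer is yes exactly when $\beta<2$. The table gives our lower bounds on the relaxation time, up to constants. They hold for every reversible chain that moves one uniformly chosen particle.

| Inverse temperature | Lower bound, in moves | Attained by a splitting |
|---|---|---|
| $0<\beta<2$ | $N$ | yes |
| $\beta=2$ | $N\sqrt{\log N}$ | not known |
| $2<\beta\le8$ | $N^{1+(\sqrt{\beta/2}-1)^2}$ | not known |
| $8<\beta<12$ | $N^{\beta/4}$ | not known |
| $\beta=12$ | $N^3/\log N$ | up to the logarithm |
| $\beta>12$ | $N^3$ | yes |

At $\beta=2$ the labelled chain is thus slower than the unlabelled one, so the first line needs more than [1]. Our main new argument derives the full gap from the symmetric gap and a property of typical configurations. It needs no estimate on the rare configurations in which a particle is trapped.

Throughout, relaxation time means the inverse spectral gap on labelled configurations, which form the state space in [13]. We treat the exact splitting chain, before the random-batch discretization, and we count moves rather than arithmetic operations. We assume $N\ge4$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $\beta$.

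Section 2 compares the splitting chain with the heat-bath chain. Section 3 treats $\beta<2$, and Section 4 treats $\beta\ge2$. Section 5 discusses the classical ensembles, the Metropolis algorithm and symmetric observables, and Section 6 concludes. Two lemmas of a standard kind are proved in the appendices.

## 2 Splitting Monte Carlo and the heat-bath chain

A *one-particle chain* is a Markov kernel $P=N^{-1}\sum_iP_i$, where $P_i$ changes only $x_i$ and is reversible for $\pi_N$. Its relaxation time is
$$
T(P)=\sup_f\frac{\operatorname{Var}f}{\langle f,(I-P)f\rangle},
$$
over nonconstant $f\in L^2(\pi_N)$. Allowing complex $f$ does not change the supremum.

Write $U=U_1+U_2$ with $U_1$ even and Lipschitz, and fix $t>0$. A move of the splitting chain is as follows.

*Step 1 —* Draw $i$ uniformly from $\{1,\dots,N\}$.

*Step 2 —* With the other particles frozen, solve
$$
\mathrm d\xi_s=-\frac1{N-1}\sum_{j\ne i}U_1'(\xi_s-x_j)\,\mathrm ds+\sqrt{\frac2{\beta(N-1)}}\,\mathrm dW_s,\qquad \xi_0=x_i,\tag{2.1}
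$$
up to time $t$.

*Step 3 —* Replace $x_i$ by $\xi_t$ with probability $\min\{1,w_2(\xi_t)/w_2(x_i)\}$, where
$$
w_\ell(x)=\exp\Big[-\beta\sum_{j\ne i}U_\ell(x-x_j)\Big],\qquad \ell=1,2.
$$

The diffusion (2.1) is reversible for $w_1$, so this is a one-particle chain [13, Theorem 2.1]. We say that the splitting has *range* $r$ if
$$
0\le U_2(x)\le\max\{0,\log(r/d(x,0))\}.
$$
The tangent-line splitting of [13] has this property: there $U_2=\log(r/d)+d/r-1$ for $d<r$, and $U_2=0$ otherwise.

For $Y=(y_1,\dots,y_n)$ define
$$
w_Y(x)=\prod_{j=1}^nd(x,y_j)^\beta,\qquad M_Y(\mathrm dx)=\frac{Z_n}{Z_{n+1}}w_Y(x)\,\mathrm dx,\qquad m_Y=\frac{M_Y}{M_Y(\mathbb T)}.
$$
Then
$$
\pi_{n+1}(\mathrm dx,\mathrm dY)=M_Y(\mathrm dx)\,\pi_n(\mathrm dY).\tag{2.2}
$$
The *heat-bath chain* redraws $x_i$ from its conditional law $m_Y$, where $Y$ lists the other particles. Let $X^{(i)}$ be the resulting configuration. Put $Q_if=f-\mathbb E[f\mid x_j,\ j\ne i]$, $\mathcal L=\sum_iQ_i$, and
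$$
\mathcal E(f)=\langle f,\mathcal Lf\rangle=\sum_i\|Q_if\|^2=\frac12\sum_i\mathbb E|f(X)-f(X^{(i)})|^2.\tag{2.3}
$$
If $\lambda_N$ is the spectral gap of $\mathcal L$, the heat-bath chain has relaxation time $T_N=N/\lambda_N$. The test function $e^{\mathrm ix_1}$ has variance one and shows that $T_N\ge N$.

The comparison of the two chains rests on a bound that holds for every configuration, however crowded.

**Lemma 2.1.** *For a splitting of range $r$ and any positions $Y$ of the frozen particles,*
$$
\int w_1\,\mathrm dx\le e^{\beta Nr/2}\int w_Y\,\mathrm dx.
$$

*Proof.* We have
$$
e^{-2U_1(x-y)}\le\max\{d(x,y),r\}^2\le d(x,y)^2+4\sinh^2(r/2)=e^{r}\,|e^{-r+\mathrm ix}-e^{\mathrm iy}|^2.
$$
Hence $w_1(x)\le e^{\beta Nr/2}|p(e^{-r+\mathrm ix})|^\beta$, where $p(z)=\prod_j(z-e^{\mathrm iy_j})$. The function $|p|^\beta$ is subharmonic, so its circular means increase with the radius. ∎

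**Theorem 2.1.** *Every one-particle chain satisfies $T(P)\ge T_N/2$. For a splitting of range $r$ there is $t_0=t_0(N,\beta,U_1)<\infty$ such that the splitting chain satisfies*
$$
T(P)\le2e^{\beta Nr/2}\,T_N\qquad\text{for all }t\ge t_0.
$$

*Proof.* The operator $P_i$ is a self-adjoint contraction and fixes functions that do not depend on $x_i$. Therefore
$$
\langle f,(I-P_i)f\rangle=\langle Q_if,(I-P_i)Q_if\rangle\le2\|Q_if\|^2,\tag{2.4}
$$
which gives the first claim.

Let $p_t$ be the transition density of (2.1), and let $q=w_1/\int w_1$. For fixed $N$, the drift and $\log q$ are bounded uniformly in $Y$. Thus $p_1(x,y)\ge\theta q(y)$ for some $\theta>0$ independent of $Y$. Iteration gives $p_t\ge(1-(1-\theta)^{\lfloor t\rfloor})q\ge q/2$ for $t\ge t_0$.

We now argue as for an independence sampler [16]. Since $w_2\le1$, a proposal $y$ is accepted with probability at least $w_2(y)$. By Lemma 2.1,
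$$
P_i(x,\mathrm dy)\ge\tfrac12q(y)w_2(y)\,\mathrm dy\ge\tfrac12e^{-\beta Nr/2}\,m_Y(\mathrm dy).
$$
Comparing the Dirichlet forms proves the second claim. ∎

So a range $r=O(1/N)$ and a long diffusion step are optimal up to a constant at every temperature. It remains to estimate $T_N$.

**Remark 2.1.** At such a range, a long step is necessary for relaxation in $O(N)$ moves. When (2.1) starts from $q$, the spectral theorem and $1-e^{-s}\le s$ give $\frac12\mathbb E\,d(\xi_0,\xi_t)^2\le t/(\beta(N-1))$. The test function $e^{\mathrm ix_1}$, the bound $w_2\le1$ and Lemma 2.1 then give $T(P)\ge\beta N(N-1)e^{-\beta Nr/2}/t$.

## 3 Relaxation at high temperature

### 3.1 Symmetric functions and exchanges of two particles

The first lemma is the continuous form of [1, Theorem 1.1 and Corollary 1.8]. Appendix A gives a direct proof.

**Lemma 3.1.** *Let $0<\beta\le2$ and $n\ge2$, and let $v$ be continuous and positive almost everywhere. Under the law proportional to $\prod_{i<j}d(x_i,x_j)^\beta\prod_iv(x_i)$ on $\mathbb T^n$, every symmetric $f\in L^2$ satisfies $\operatorname{Var}f\le\sum_i\|Q_if\|^2$, with $Q_i$ defined by this law.*

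Call a probability measure $m$ on $\mathbb T$ *$\delta$-spread* if there are $o\in\mathbb T$ and $s>0$ such that
$$
\int d(o,z)^\beta\,m(\mathrm dz)\le s^\beta,\qquad\sup_x\,m\{z:d(z,x)\le\delta s\}\le\frac14.\tag{3.1}
$$
In such an environment, two particles can be exchanged at bounded cost.

**Lemma 3.2.** *Let $\beta>0$ and let $m$ be $\delta$-spread. Under the law proportional to $d(x,y)^\beta m(\mathrm dx)m(\mathrm dy)$, every $f\in L^2$ satisfies*
$$
\mathbb E|f(x,y)-f(y,x)|^2\le\kappa\,(\|Q_1f\|^2+\|Q_2f\|^2),
$$
*where $\kappa$ depends only on $\beta$ and $\delta$.*

*Proof.* In this proof constants may depend on $\delta$. Put $k=d^\beta$, $k_m(y)=\int k(z,y)\,m(\mathrm dz)$ and $Z=\int k_m\,\mathrm dm$. Then
$$
\|Q_1f\|^2=\frac1{2Z}\iiint\frac{k(x,y)k(z,y)}{k_m(y)}\,|f(x,y)-f(z,y)|^2\,\mathrm dm^{\otimes3},
$$
and similarly for $Q_2$. We use the path $(x,y)\to(z,y)\to(z,x)\to(y,x)$. In these formulas its three moves have the weights
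$$
\frac{k(x,y)k(z,y)}{k_m(y)},\qquad\frac{k(z,y)k(z,x)}{k_m(z)},\qquad\frac{k(z,x)k(y,x)}{k_m(x)}.\tag{3.2}
$$

Let $S_{xy}$ be the set of $z$ with $d(z,o)\le4^{1/\beta}s$, $d(z,x)>\delta s$ and $d(z,y)>\delta s$. By (3.1) and Markov's inequality, $m(S_{xy})\ge1/4$. Write $[x]=s+d(o,x)$. The triangle inequality gives
$$
k_m(x)\le C[x]^\beta,\qquad d(x,y)\le[x][y]/s.
$$
For $z\in S_{xy}$ we also have $[z]\le Cs$ and $[x]\le[z]+d(z,x)\le Cd(z,x)$, and likewise for $y$. Hence each weight in (3.2) is at least $c\,k(x,y)$.

Now bound $|f(x,y)-f(y,x)|^2$ by three times the sum of the squared increments along the path. Multiplying by $k(x,y)\mathbf 1_{S_{xy}}(z)/Z$ and integrating against $m^{\otimes3}$ gives the claim. ∎

The strict inequality $\beta<2$ enters through [12, Theorem 1 and Proposition 3], applied with exponent $\gamma=\beta$. In our notation it says the following. *If $\beta<2$ and $Y\sim\pi_n$, then $M_Y$ converges in law as $n\to\infty$, for the weak topology, to a subcritical Gaussian multiplicative chaos $M$. This measure satisfies $0<M(\mathbb T)<\infty$ almost surely and $\mathbb EM(\mathbb T)=1$.* A subcritical chaos has no atoms [18].

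**Lemma 3.3.** *Let $0<\beta<2$. There is $\delta>0$ such that, for every $N$, the measure $m_{(x_3,\dots,x_N)}$ is $\delta$-spread outside an event $B$ with $\pi_N(B)\le1/36$. The event $B$ depends only on $x_3,\dots,x_N$.*

*Proof.* Let $F_\delta$ be the set of probability measures $m$ with $\sup_xm\{d(\cdot,x)\le2\delta\}\ge1/4$. Measures outside $F_\delta$ satisfy (3.1) with $s=2$. The sets $F_\delta$ are weakly closed and decrease as $\delta\downarrow0$, and every measure in their intersection has an atom. By the portmanteau theorem,
$$
\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}\,\pi_n(m_Y\in F_\delta)=0.
$$
For each fixed $n$ the measure $m_Y$ has no atoms, so we may replace $\limsup_n$ by $\sup_n$.

It remains to pass from $\pi_{N-2}$ to the marginal of $\pi_N$. The nonnegative variables $M_Y(\mathbb T)$ have mean one and converge in law to a variable of mean one. They are therefore uniformly integrable. By (2.2), there is a nondecreasing function $\eta$ with $\eta(0+)=0$ such that
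$$
\pi_{n+1}(\mathbb T\times A)=\mathbb E_{\pi_n}[M_Y(\mathbb T)\mathbf 1_A]\le\eta(\pi_n(A))
$$
for all $n$ and all Borel sets $A\subset\mathbb T^n$. Apply this twice, starting from $A=\{m_Y\in F_\delta\}\subset\mathbb T^{N-2}$, and take $\delta$ small. ∎

### 3.2 The spectral gap

Lemmas 3.2 and 3.3 leave open the possibility of a slow function concentrated on $B$. We exclude it by building from any slow function another one, to which Lemma 3.1 applies.

**Theorem 3.1.** *If $0<\beta<2$, then $N\le T_N\le CN$.*

*Proof.* Let $0<\varepsilon<1$, and let $\mathcal H$ be the spectral subspace of $\mathcal L$ for $[0,\varepsilon]$, in real $L^2(\pi_N)$. Then
$$
\mathcal E(g)\le\varepsilon\|g\|^2\qquad(g\in\mathcal H).\tag{3.3}
$$
Suppose that $\mathcal H$ contains some $f\ne0$ of mean zero. We must show that $\varepsilon\ge c$. By Lemma 3.1, $f$ is not symmetric.

Let $\mathcal G$ be the compact group generated by permutations of the coordinates and simultaneous rotations, with Haar probability measure $\mathrm d\gamma$. It preserves $\pi_N$ and commutes with $\mathcal L$, so it preserves $\mathcal H$. For $\tau\in\mathcal G$ put
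$$
\ell_X(\tau)=\Big(\int_{\mathcal G}|f(\gamma X)-f(\gamma\tau X)|^2\,\mathrm d\gamma\Big)^{1/2}.
$$
Invariance of Haar measure gives
$$
\ell_X(\tau\tau')\le\ell_X(\tau)+\ell_X(\tau'),\qquad\ell_{\gamma X}(\tau)=\ell_X(\gamma^{-1}\tau\gamma).\tag{3.4}
$$
Let $\tau_{ij}$ exchange $x_i$ and $x_j$, and define
$$
D_{ij}(X)=\ell_X(\tau_{ij}),\qquad R_i=\Big(\frac1{N-1}\sum_{j\ne i}D_{ij}^2\Big)^{1/2}.
$$
By (3.4), all the $D_{ij}$ have the same norm. It is positive because $f$ is not symmetric. We scale $f$ so that $\|D_{ij}\|=\|R_i\|=1$.

We first show that $R_1$ is nearly constant. The functions $g_{\gamma,j}(X)=f(\gamma X)-f(\gamma\tau_{1j}X)$ belong to $\mathcal H$, and $R_1(X)$ is their root mean square over $(\gamma,j)$. The reverse triangle inequality in (2.3), followed by (3.3), gives
$$
\mathcal E(R_1)\le\frac1{N-1}\sum_{j\ne1}\int\mathcal E(g_{\gamma,j})\,\mathrm d\gamma\le\varepsilon.
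$$
By (3.4), $R_1$ is rotation invariant, so $a=\mathbb E[R_1\mid x_1]$ is a constant in $[0,1]$. Also by (3.4), $R_1$ is symmetric in $x_2,\dots,x_N$. We may thus apply Lemma 3.1 conditionally on $x_1$, with $v=d(\cdot,x_1)^\beta$, to get $\|R_1-a\|^2\le\varepsilon$. The same holds for $R_2$. For the event $B$ of Lemma 3.3, it follows that
$$
\mathbb E[R_i^2\mathbf 1_B]\le2\varepsilon+2\pi_N(B),\qquad i=1,2.\tag{3.5}
$$

Next we bound $D_{12}$ by $R_1$ and $R_2$. For $j\ge3$ we have $\tau_{12}=\tau_{1j}\tau_{2j}\tau_{1j}=\tau_{2j}\tau_{1j}\tau_{2j}$. So (3.4) gives $D_{12}\le\frac32(D_{1j}+D_{2j})$, and hence $D_{12}^2\le\frac92(D_{1j}^2+D_{2j}^2)$. Sum over $j\ge3$ and add the trivial inequality $D_{12}^2\le\frac92(D_{12}^2+D_{21}^2)$. This yields
$$
D_{12}^2\le\tfrac92(R_1^2+R_2^2).
$$
Together with (3.5) we obtain
$$
\mathbb E[D_{12}^2\mathbf 1_B]\le18\varepsilon+18\pi_N(B)\le18\varepsilon+\tfrac12.\tag{3.6}
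$$

Finally, $g_{\gamma,2}$ changes sign under $\tau_{12}$. On $B^c$ we condition on $x_3,\dots,x_N$ and apply Lemma 3.2, which gives
$$
4\,\mathbb E[g_{\gamma,2}^2\mathbf 1_{B^c}]\le\kappa\,\mathcal E(g_{\gamma,2})\le\kappa\varepsilon\|g_{\gamma,2}\|^2.
$$
Integrating over $\gamma$ gives $\mathbb E[D_{12}^2\mathbf 1_{B^c}]\le\kappa\varepsilon/4$. Adding (3.6), we find $1\le\frac12+(18+\kappa/4)\varepsilon$. Therefore $\lambda_N\ge(36+\kappa/2)^{-1}$. ∎

## 4 Relaxation at critical and low temperatures

### 4.1 Comparison with a Gaussian field

Let $\mathcal X_n(z)=\prod_j(1-ze^{-\mathrm iy_j})$ with $Y\sim\pi_n$. Let $\varphi$ be the centred Gaussian analytic function on the unit disc with
$$
\mathbb E\,\varphi(z)\overline{\varphi(z')}=-\tfrac2\beta\log(1-z\overline{z'}),\qquad\mathbb E\,\varphi(z)\varphi(z')=0.
$$
For every $\beta>0$, the Killip–Nenciu coupling realizes $\mathcal X_n$ and $\varphi$ on one probability space, with a filtration $(\mathcal F_k)$, so that
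$$
\mathcal X_n(z)=(1-\zeta_n(z))\exp\mathbb E[\varphi(z)\mid\mathcal F_{n-1}],\qquad|\zeta_n(z)|\le1,\quad|z|<1.\tag{4.1}
$$
See [5] and [12, Proposition 2 and Section 1.2].

Put $G(x)=\beta\operatorname{Re}\varphi(e^{-1/N+\mathrm ix})$. This smooth stationary field has covariance
$$
K(x,y)=-\beta\log|1-e^{-2/N+\mathrm i(x-y)}|=-\beta\log\big(d(x,y)+1/N\big)+O(1).\tag{4.2}
$$
Write $\Lambda(x)=e^{G(x)-K(x,x)/2}$ and $\Lambda(I)=\int_I\Lambda\,\mathrm dx$. We denote the density of $M_Y$ by $M_Y(x)$.

**Lemma 4.1.** *For $Y\sim\pi_{N-1}$ and every finite positive measure $\sigma$ on $\mathbb T^2$,*
$$
\mathbb E\Big(\iint M_Y(x)M_Y(y)\,\mathrm d\sigma\Big)^{1/2}\le C\,\mathbb E\Big(\iint\Lambda(x)\Lambda(y)\,\mathrm d\sigma\Big)^{1/2}.
$$

*Proof.* Since $|1-\rho e^{\mathrm ix}|^2\ge\rho|1-e^{\mathrm ix}|^2$ for $\rho>0$, we have $w_Y(x)\le e^{\beta/2}|\mathcal X_{N-1}(e^{-1/N+\mathrm ix})|^\beta$. By (1.1) and (4.2), $Z_N/Z_{N-1}\asymp N^{\beta/2}\asymp e^{K(x,x)/2}$. Hence (4.1) gives
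$$
M_Y(x)\le C\exp\mathbb E[\log\Lambda(x)\mid\mathcal F_{N-2}].
$$
The functional $h\mapsto(\iint e^{h(x)+h(y)}\,\mathrm d\sigma)^{1/2}$ is increasing. Its logarithm is convex by Hölder's inequality, so it is itself convex. The conditional Jensen inequality finishes the proof. ∎

Choose $J$ with $2^J\le N<2^{J+1}$. The dyadic arcs of generation $j$ are the $2^j$ arcs obtained by bisecting $\mathbb T$ $j$ times. Let $a_j=\mathbb E\,\Lambda(I)^{1/2}$ for any such arc $I$. The following Gaussian estimates are proved in Appendix B.

**Lemma 4.2.** *Let $I,I'$ be dyadic arcs of generation $j\le J$.*

(a) *With $K_*=\sup_{I\times I'}K$, we have $\mathbb E\,(\Lambda(I)\Lambda(I'))^{1/2}\le e^{K_*/4}a_j^2$.*

(b) *For $1/2\le q<1$, we have $a_j^2\le C\,2^{-j/q}N^{-(1-q)(\beta/2-1/q)}$.*

(c) *If $\beta=2$, then $a_j^2\le C(\log N)^{-1/2}$.*

### 4.2 Lower bounds on the relaxation time

**Theorem 4.1.** *Every one-particle chain satisfies*
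$$
T(P)\ge c\begin{cases}N\sqrt{\log N},&\beta=2,\\ N^{1+(\sqrt{\beta/2}-1)^2},&2<\beta\le8,\\ N^{\beta/4},&8<\beta<12,\\ N^3/\log N,&\beta=12,\\ N^3,&\beta>12.\end{cases}
$$

*Proof.* By Theorem 2.1 it suffices to bound $\lambda_N$ from above. The test function $e^{\mathrm ix_1}$ and (2.2) give
$$
\lambda_N\le\|Q_1e^{\mathrm ix_1}\|^2=\mathbb E_{\pi_{N-1}}\Big[\frac1{2M_Y(\mathbb T)}\iint d(x,y)^2M_Y(\mathrm dx)M_Y(\mathrm dy)\Big].\tag{4.3}
$$

For a pair $(x,y)$, let $j\le J$ be the first generation at which the dyadic arcs containing $x$ and $y$ are neither equal nor adjacent. If there is none, take $j=J$. This covers $\mathbb T^2$ by products $I\times I'$, with at most $6\cdot2^j$ products in generation $j$. On each of them $d(x,y)+1/N\asymp2^{-j}$, so $e^{K_*/4}\le C2^{j\beta/4}$.

We have $M_Y(I)M_Y(I')/M_Y(\mathbb T)\le(M_Y(I)M_Y(I'))^{1/2}$. Apply Lemma 4.1 with $\sigma=\mathbf 1_{I\times I'}\,\mathrm dx\,\mathrm dy$, and then Lemma 4.2(a). This gives
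$$
\|Q_1e^{\mathrm ix_1}\|^2\le C\sum_{j\le J}2^{j(\beta/4-1)}a_j^2.\tag{4.4}
$$

For $\beta=2$, Lemma 4.2(c) bounds (4.4) by $C(\log N)^{-1/2}$.

For $2<\beta\le8$, use Lemma 4.2(b) with $q=\sqrt{2/\beta}$. Then $\beta/4-1-1/q\le-1$, so the sum over $j$ converges. The resulting bound is $CN^{-(\sqrt{\beta/2}-1)^2}$.

For $\beta>8$, take $q=1/2$. The bound is $CN^{1-\beta/4}\sum_{j\le J}2^{j(\beta/4-3)}$. The last sum is of order $1$, $\log N$ or $N^{\beta/4-3}$ according as $\beta<12$, $\beta=12$ or $\beta>12$. ∎

**Remark 4.1.** The quantity $\|Q_1e^{\mathrm ix_1}\|^2$ is the least mean square error in locating a deleted particle from the others. It stays bounded below for $\beta<2$, by Theorem 3.1, and it tends to zero for $\beta\ge2$. In the second case the hole left by a particle can be recognized, and detailed balance makes the particle return close to it with high probability.

### 4.3 A cubic upper bound

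The next theorem shows that the last case of Theorem 4.1 is sharp. For symmetric functions we use the duality that Kook and Vempala [11] applied to coordinate hit-and-run, together with a Hardy inequality that controls the singularities.

**Theorem 4.2.** *For every $\beta>0$ we have $T_N\le CN^3$. In particular, $T_N\asymp N^3$ for $\beta>12$.*

*Proof.* Let $\bar f$ be the average of a real function $f$ over permutations. Then $\operatorname{Var}f=\|f-\bar f\|^2+\operatorname{Var}\bar f$ and $\mathcal E(\bar f)\le\mathcal E(f)$. We bound both terms by $CN^2\mathcal E(f)$.

*The first term.* Write $i\sim j$ if $x_i$ and $x_j$ lie in the same arc $A$ of the complement of the other particles $Y$. Given $Y$ and $A$, the pair has the law in Lemma 3.2 with $m\propto w_Y\mathbf 1_A\,\mathrm dx$.

View $A$ as an interval. Then $m$ is log-concave, because $\log\sin$ is concave. Let $o$ be its mean and $s_0$ its standard deviation. Its density with respect to arc length is at most $1/s_0$, and $\int|z-o|^\beta\,\mathrm dm\le(Cs_0)^\beta$ [14, Section 5]. So $m$ satisfies (3.1) with $s=Cs_0$ and with $\delta$ depending only on $\beta$.

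The conditional variance of $f$ in $x_i\in A$ is at most the conditional mean of $(Q_if)^2$, since $f-Q_if$ does not depend on $x_i$. Lemma 3.2 therefore gives
$$
\mathbb E[\mathbf 1_{i\sim j}(f-f\circ\tau_{ij})^2]\le C\,\mathbb E\big[\mathbf 1_{i\sim j}\big((Q_if)^2+(Q_jf)^2\big)\big].
$$
Each particle has two neighbours, so the sum over $i<j$ is at most $C\mathcal E(f)$. Given the set of positions, the labelling is uniform. The Laplacian of the symmetric group generated by adjacent transpositions has gap $2-2\cos(\pi/N)$ [2]. Hence $\|f-\bar f\|^2\le CN^2\mathcal E(f)$.

*The second term.* By Lemma 3.1 we may assume $\beta>2$. The density of $\pi_N$ is then $C^2$, which justifies the integrations by parts below. Put
$$
b_i=\frac\beta2\sum_{j\ne i}\cot\frac{x_i-x_j}2,\qquad H_i=-\partial_ib_i\ge0,\qquad L_i=\partial_i^2+b_i\partial_i,
$$
and let $H=\sum_iH_i$ and $L=\sum_iL_i$. The vector $b$ is the gradient of the logarithm of the density.

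On symmetric trigonometric polynomials, $-L$ is diagonalized by the Jack polynomials [6, Chapters 11–12]. Its eigenvalues are
$$
\sum_ik_i^2+\frac\beta2\sum_{i<j}(k_i-k_j),\qquad k_1\ge\dots\ge k_N\ \text{integers}.
$$
For $k\ne0$ these are at least $N$. By density we may assume that $f$ is such a polynomial, with mean zero. Then $f=Lu$ for another such polynomial $u$, and $\mathbb E|\nabla u|^2\le\|f\|^2/N$. The matrix $-\nabla b$ is positive semidefinite, so Bochner's identity gives $\mathbb E|\nabla^2u|^2\le\|f\|^2$, in the Hilbert–Schmidt norm.

If three angles sum to zero, the pairwise products of their cotangents sum to one. Expanding $|b|^2$ with this identity gives $|b|^2=\beta H-\beta^2(N^3-N)/12$. For smooth $v$, integration by parts gives $\mathbb E[(|b|^2-H)v^2]=-2\mathbb E[v\,b\cdot\nabla v]$. Thus
$$
(\beta-1)\mathbb E[Hv^2]\le\frac{\beta^2N^3}{12}\|v\|^2+2\big(\beta\,\mathbb E[Hv^2]\,\mathbb E|\nabla v|^2\big)^{1/2},
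$$
and we obtain the Hardy inequality
$$
\mathbb E[Hv^2]\le C\,\mathbb E|\nabla v|^2+CN^3\|v\|^2.\tag{4.5}
$$

Another integration by parts gives $\|L_iu\|^2=\|\partial_i^2u\|^2+\mathbb E[H_i(\partial_iu)^2]$. Use $H_i\le H$ and (4.5) with $v=\partial_iu$, and sum over $i$:
$$
\sum_i\|L_iu\|^2\le C\,\mathbb E|\nabla^2u|^2+CN^3\,\mathbb E|\nabla u|^2\le CN^2\|f\|^2.
$$
Finally, $L_iu$ has conditional mean zero given the particles other than $i$. Therefore
$$
\|f\|^2=\sum_i\langle Q_if,L_iu\rangle\le CN\,\mathcal E(f)^{1/2}\|f\|,
$$
which is the required bound. ∎

## 5 Examples and some comments

### 5.1 The classical ensembles and the Metropolis algorithm

The three classical ensembles fall into three different regimes. The best splitting relaxes the orthogonal ensemble ($\beta=1$) in $O(N)$ moves. The unitary ensemble ($\beta=2$) is critical. The symplectic ensemble ($\beta=4$) needs at least $cN^{4-2\sqrt2}$ moves.

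The Dyson experiment in [13] has repulsion exponent one and uses the Metropolis algorithm as its benchmark. That algorithm cannot relax (1.1) in $O(N)$ moves at any temperature.

**Proposition 5.1.** *Let $P$ be the one-particle Metropolis chain whose proposed displacement has a symmetric law independent of the configuration. This law may depend on $N$. For every $\beta>0$, we have $T(P)\ge cN^{1+\min\{\beta/4,\,2\}}$.*

*Proof.* Lemma 4.1 with a point mass $\sigma$ gives
$$
\mathbb E\min\{M_Y(x),M_Y(y)\}\le C\,\mathbb E(\Lambda(x)\Lambda(y))^{1/2}=Ce^{(K(x,y)-K(x,x))/4}\le C(1+Nd(x,y))^{-\beta/4}.
$$
By (2.2), the left side is the mean acceptance probability of a move from $x$ to $y$. For $f=e^{\mathrm ix_1}$ it follows that
$$
\langle f,(I-P)f\rangle\le\frac CN\sup_{0\le s\le2}s^2(1+Ns)^{-\beta/4}\le CN^{-1-\min\{\beta/4,\,2\}}.\qquad∎
$$

At $\beta=1$ the best splitting therefore saves a factor of at least $cN^{1/4}$ in moves over every such Metropolis chain.

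### 5.2 Symmetric observables

The test function in Theorem 4.1 follows one particle. For $\beta>4$, relaxation in $O(N)$ moves fails even if the labels are ignored.

**Proposition 5.2.** *Let $f=\sum_je^{\mathrm iNx_j}$. Every one-particle chain satisfies $\operatorname{Var}f\ge cN^{2-4/\beta}\langle f,(I-P)f\rangle$.*

*Proof.* We have $\mathbb Ef=0$, and $\langle f,(I-P)f\rangle\le2$ by (2.4). We estimate the variance with Jack polynomials, as is done in [8]. Let $\alpha=2/\beta$. The Jack polynomials of degree $N$ in the variables $e^{\mathrm ix_j}$ are orthogonal in $L^2(\pi_N)$. They are also orthogonal for the product $\langle p_\mu,p_\nu\rangle_\alpha=\delta_{\mu\nu}z_\mu\alpha^{\ell(\mu)}$, in the notation of [15, Section VI.10]. One of them is
$$
e_N=\prod_je^{\mathrm ix_j}=\sum_{|\mu|=N}(-1)^{N-\ell(\mu)}p_\mu/z_\mu,
$$
which has norm one in $L^2(\pi_N)$. Its coefficient in $f=p_N$ can be computed with either product. Hence
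$$
\|f\|\ge\frac{|\langle p_N,e_N\rangle_\alpha|}{\langle e_N,e_N\rangle_\alpha}=\frac{\alpha\,N!}{\alpha(\alpha+1)\cdots(\alpha+N-1)}\ge cN^{1-2/\beta}.\qquad∎
$$

## 6 Conclusions

Some splitting relaxes the periodic Dyson gas in a bounded number of moves per particle if and only if $\beta<2$. A range of order $1/N$ with a long diffusion step is optimal up to a constant at every temperature. The optimal relaxation time has order $N$ for $\beta<2$ and order $N^3$ for $\beta>12$.

We have not determined the exact order for $2\le\beta\le12$. For symmetric observables, relaxation in $O(N)$ moves holds for $\beta\le2$ and fails for $\beta>4$, and the remaining interval is open. We also give no polynomial bound on the diffusion time $t_0$ in Theorem 2.1. Finally, the proofs use rotation invariance and the coupling (4.1), so they do not cover the harmonic confinement used in [13].

## Appendix A. Proof of Lemma 3.1

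We use the local-to-global method behind [1]. It suffices to treat bounded real $f$.

First let $n=2$, and consider the bilinear form
$$
\mathcal B(a,a')=\iint d(x,y)^\beta a(x)a'(y)v(x)v(y)\,\mathrm dx\,\mathrm dy.
$$
By Schoenberg's theorem, the power $\beta\le2$ of a Euclidean distance is conditionally negative definite. So $\mathcal B(a,a)\le0$ on the hyperplane $\int av\,\mathrm dx=0$, and $\mathcal B$ is not positive definite on any two-dimensional space. Since $\mathcal B(1,1)>0$, the relation $\mathcal B(a,1)=0$ forces $\mathcal B(a,a)\le0$. In other words, $\operatorname{Cov}(a(x_1),a(x_2))\le0$ for every bounded $a$.

Let $f$ be symmetric and centred. Then $f_i=\mathbb E[f\mid x_i]=a(x_i)$ with the same function $a$ for $i=1,2$. Expanding both sides shows that
$$
\langle Q_1f,Q_2f\rangle=\|f-f_1-f_2\|^2-\langle f_1,f_2\rangle\ge0.
$$

For general $n$, conditioning on all coordinates but two gives $\langle Q_if,Q_jf\rangle\ge0$ for symmetric $f$. Thus $\|\mathcal Lf\|^2\ge\langle f,\mathcal Lf\rangle$. The symmetric functions form an invariant subspace of $\mathcal L$, so its spectrum there avoids $(0,1)$. Its kernel consists of the constants, because the density is positive almost everywhere. ∎

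## Appendix B. Proof of Lemma 4.2

Parts (a) and (b) use the interpolation and fractional moment methods of multiplicative chaos [9, 18]. The order in (c) is known for branching random walks [7].

(a) Put $F_I(h)=(\int_Ie^h\,\mathrm dx)^{1/2}$. Its derivative $F_I'(h)$ is a positive measure on $I$ of mass $F_I(h)/2$. Let $G'$ be an independent copy of $G$, let $G_u=uG+\sqrt{1-u^2}\,G'$, and set $\psi(u)=\mathbb E[F_I(G)F_{I'}(G_u)]$. For $0<u<1$, Gaussian integration by parts gives
$$
\psi'(u)=\mathbb E\iint K(x,y)\,F_I'(G)(\mathrm dx)\,F_{I'}'(G_u)(\mathrm dy)\le\frac{K_*}4\psi(u).
$$
Hence $\psi(1)\le e^{K_*/4}\psi(0)$. Since $K(x,x)$ is constant, this is the claim.

(b) Let $I_0$ have generation $J$, and fix $o\in I_0$. Hölder's inequality gives
$$
\mathbb E\,\Lambda(I_0)^q\le\big(\mathbb E\,\Lambda(o)^q\big)^{1-q}\Big(\int_{I_0}\mathbb E[\Lambda(x)\Lambda(o)^{q-1}]\,\mathrm dx\Big)^q.
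$$
On $I_0\times I_0$ we have $K=\beta\log N+O(1)$, so both expectations on the right are at most $CN^{-\beta q(1-q)/2}$. An arc $I$ of generation $j$ is a union of $2^{J-j}$ arcs of generation $J$. Subadditivity of $s\mapsto s^q$ yields
$$
\mathbb E\,\Lambda(I)^q\le C\,2^{-j}N^{(1-q)(1-\beta q/2)}.
$$
Since $q\ge1/2$, we have $a_j^2\le(\mathbb E\,\Lambda(I)^q)^{1/q}$, and (b) follows.

(c) It suffices to treat $j=0$. Attach independent $\mathcal N(0,2\log2)$ variables to the dyadic arcs of generations $1,\dots,J$. Let $S_k(x)$ be their sum over the arcs of generation at most $k$ that contain $x$. Put $V_k=2k\log2-S_k$. Then
$$
A_k=\int e^{S_k(x)-k\log2}\,\mathrm dx=\sum_{I\text{ of generation }k}e^{-V_k(I)}
$$
is a martingale of mean one.

By (4.2), the covariance of $S_J$ is at most $K+C$. This is the covariance of $G$ plus an independent Gaussian constant. Kahane's inequality [9] states that increasing the covariance decreases the mean of a concave function of the total mass of a chaos normalized to mean one. Hence $a_0\le C\,\mathbb EA_J^{1/2}$.

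Let $h\ge0$. If $V_k(x)<-h$ for some $k$ and $x$, then $\max_kA_k>e^h$. By Doob's inequality this has probability at most $e^{-h}$. Under the measure tilted by $e^{S_J(x)-J\log2}$, the sequence $V_k(x)$ is a centred Gaussian random walk. By the ballot estimate, it stays above $-h$ for $J$ steps with probability at most $C(1+h)/\sqrt J$. So the contribution to $A_J$ of the points with $\min_kV_k(x)\ge-h$ has mean at most $C(1+h)/\sqrt J$.

Taking $h=\log s$ and using Markov's inequality, we obtain
$$
\mathbb P\big(\sqrt J\,A_J>s\big)\le\frac{C(1+\log s)}s,\qquad s\ge1.
$$
Therefore $\mathbb EA_J^{1/2}\le CJ^{-1/4}$, which proves (c). ∎
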